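\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,float}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathbf{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Distributed stochastic optimization with private constraints:
asymptotic efficiency and a sharp dimension-free cube-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents in a random network minimize a stochastic objective over the intersection of convex
sets, and each agent can project only onto its own set. We determine how closely they can follow
the centralized estimator that uses all samples and all constraints. The sets are compact and
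linearly regular, the objective is convex with tilt-stable quadratic growth, the sample gradients
are Lipschitz in mean square, and the weight matrices are doubly stochastic with spectral gap at
least $\gamma_n$ at time $n$, where $\gamma_n$ is nonincreasing and $n\gamma_n$ is nondecreasing.
We give an online algorithm that keeps every agent within expected distance
$O((\gamma_nn^2)^{-1/3}+(\gamma_nn)^{-1})$ of the first-order centralized estimator, with a
constant independent of the dimension. If $\sqrt n\gamma_n\to\infty$ and the problem is a
nondegenerate smooth program, every agent identifies its active constraints in finite time and is
asymptotically normal with the optimal covariance. We then prove lower bounds, in sufficiently
high dimension, for all randomized protocols that access the sets by projections, with no limit on
message size. They match the upper bound when $\gamma_n\asymp n^{-\alpha}$, $0\le\alpha<1$. For a
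constant gap the optimal dimension-free distance is therefore $n^{-2/3}$, already for Gaussian mean
estimation, where a shared constraint would allow $n^{-1}$. Dimension-free first-order equivalence
with the centralized estimator is possible if and only if $\sqrt n\gamma_n\to\infty$.
\end{abstract}

\section{Introduction}
In the basic model of constrained distributed optimization, each agent owns one term of the
objective and one constraint set, and the network seeks a minimizer over the intersection of the
sets \cite{NOP,LN,LCF}. When the objective is observed through a stream of samples, the natural
benchmark is a center that holds all the data and all the sets. We ask what is lost because no
agent is in that position.

The centralized theory is well developed. Limit laws of the sample average approximation (SAA) are
given in \cite{Sha,KR}, and iterate averaging attains the same law without constraints \cite{PJ}.
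Duchi and Ruan \cite{DR} found the local minimax covariance of smooth constrained programs. They
showed that dual averaging attains it for linear constraints and can miss it for curved ones, for
which they designed a Riemannian method. Davis, Drusvyatskiy and Jiang \cite{DDJ} proved that the
averaged projected gradient method also attains it. Over networks, efficiency was established for
unconstrained problems in \cite{BFH,LCF}. Zhao, Chen and Liu \cite{ZCL}, whose work is our starting
point, proved active set identification, normality and efficiency for distributed dual averaging on
a polyhedron \emph{known to every agent}, with i.i.d.\ doubly stochastic weights. Their convergence
theorem also allows the spectral gap to vanish with time.

Complexity theory treats private sets at the level of orders of magnitude. For strongly convex
problems on a fixed graph, Lan, Lee and Zhou \cite{LLZ} reach accuracy $\epsilon$ with
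$O(\epsilon^{-1})$ samples and $O(\epsilon^{-1/2})$ communication rounds. For nonsmooth objectives
and algorithms obeying a span condition, this number of rounds is optimal \cite{AS,KBGF}. These
results indicate that about $\sqrt n$ rounds are needed for an error of order $n^{-1/2}$. They give
neither the limit law nor the distance to the centralized estimator, which moves with every sample.

Write $\gamma_n$ for a lower bound on the spectral gap at time $n$, and put
\begin{equation}\label{Delta}
\Delta_n:=(\gamma_nn^2)^{-1/3}+(\gamma_nn)^{-1}.
\end{equation}
We consider compact, linearly regular sets, a convex objective with tilt-stable quadratic growth,
mean-square Lipschitz gradients, and doubly stochastic weights with a regularly behaved gap
(Assumptions \ref{a:set}--\ref{a:par}). Our contributions are the following.
\begin{itemize}
\item[(a)] An online algorithm keeps every agent within $O(\Delta_n)$ of the first-order
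centralized estimator, uniformly in the dimension (Theorem \ref{t:up}). For strongly convex sample
objectives with Lipschitz gradients, the same bound holds for the distance to the SAA solution. The
sets may be curved or nonsmooth, and the multipliers may be degenerate or nonunique.
\item[(b)] If $\sqrt n\gamma_n\to\infty$, each agent converges almost surely and inherits the
centralized limit law. For nondegenerate smooth programs with private nonlinear constraints, each
agent identifies its own active constraints and is asymptotically efficient (Theorems \ref{t:as}
and \ref{t:clt}).
\item[(c)] The rate cannot be improved in high dimension by any protocol that accesses the sets by
projections (Theorem \ref{t:low} and Corollary \ref{c:sharp}). More precisely, $\Delta_n$ is the
optimal dimension-free order when $\gamma_n\asymp n^{-\alpha}$ with $0\le\alpha<1$, and a
dimension-free distance $o(n^{-1/2})$ requires $\sqrt n\gamma_n\to\infty$.
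\end{itemize}

The cube root comes from a conflict between delay and accuracy. A computation lasting $b$ steps
ignores the last $b$ samples, which move the centralized estimator by about $\sqrt b/n$. It has
about $\gamma_nb$ useful exchanges, which reconcile the private sets to accuracy $1/(\gamma_nb)$.
The two errors balance at $b=(n/\gamma_n)^{2/3}$. One might expect warm starts or precomputation to
remove this conflict, and the static lower bounds, which give only $1/n$ for a constant gap, leave
that possibility open. The main new step is a pair of convex sets for which the last $b$ samples
pose a fresh communication problem, whatever has been computed before.

Several tools are borrowed. The gradient estimator is a minibatch form of ROOT-SGD \cite{LMWJ}.
The projection routine uses the dual formulation of distributed Dykstra methods \cite{Pang} and the
accelerated error feedback of Kovalev et al.\ \cite{ADOM,KBGF}. Chains whose links alternate between
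two parties appear in \cite{AS,WS}, random rotations are used against randomized algorithms in
\cite{WS}, and Lemma \ref{l:chase} is a vector analogue of pointer chasing \cite{NW}. Our hypotheses
do not contain those of \cite{ZCL}: in particular, we use bounded sets, mean-square Lipschitz sample
gradients and two gradient evaluations per sample.

Section 2 states the problem and the algorithm. Section 3 proves the convergence rates, Section 4
the limit laws and Section 5 the lower bounds. The lemmas are proved in the appendices.

\textbf{Notations and basic definitions}: $P_{\mathcal C}$ and $\mathcal N_{\mathcal C}$ are the
Euclidean projection and the normal cone of a closed convex set $\mathcal C$, and $H^\dag$ is the
Moore--Penrose inverse of $H$. For $y=(y_1,\dots,y_m)\in(\R^d)^m$ we write
$\bar y=\frac1m\sum_jy_j$. An $m\times m$ matrix acts on such vectors blockwise, and
$J_\perp=I-\one\one^T/m$. For a random vector, $\|Z\|_{L^2}=(\E\|Z\|^2)^{1/2}$. The letter $C$
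denotes constants that depend only on $m$, on the constants $R,\kappa,M,L,\mu,r,\eta,\theta$
introduced below, and on the sequence $(\gamma_k)$. They never depend on $d$ or on time.

\section{Distributed optimization problem and gradient averaging method}
We study the problem
\begin{equation}\label{prob}
\min\ f(x)=\frac1m\sum_{j=1}^mf_j(x)\quad\text{s.t.}\quad x\in\X=\bigcap_{j=1}^m\X_j,
\qquad f_j(x)=\E[F_j(x;\xi_j)],
\end{equation}
where the sets $\X_j\subset\R^d$ are closed and convex and $\X\ne\emptyset$. Only agent $j$ can
evaluate $\nabla F_j$ and $P_{\X_j}$. At time $k$ it receives a sample $\xi_{j,k}$ and mixes the
messages of its neighbors with the weights in row $j$ of a random matrix $A_k$. The agents know a
lower bound $\gamma_k$ on the spectral gap (Assumption \ref{a:net}).

Let $\PP(z)=(P_{\X_1}(z_1),\dots,P_{\X_m}(z_m))$. The first routine approximates $P_\X(\bar y)$
when agent $j$ holds $y_j$. Each step takes one local projection and one exchange of two vectors.

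\begin{algorithm}[H]
\caption{Cooperative projection}\label{alg:proj}
\textbf{Initialization:} Given $y\in(\R^d)^m$, an integer $b\ge1$ and $\gamma\in(0,1]$, set
$z_0=w_0=y$, $h_0=0$ and $\beta=\gamma^2/8$.\\
\textbf{General step:} For $i=1,\dots,b$, with $A$ the current weight matrix,
\begin{align*}
u_i&=\tfrac{i-1}{i+1}z_{i-1}+\tfrac2{i+1}w_{i-1},& p_i&=\PP(u_i),& c_i&=h_{i-1}+\beta i\,p_i,\\
z_i&=u_i-(I-A)p_i,& w_i&=w_{i-1}-(I-A)c_i,& h_i&=Ac_i.
\end{align*}
\textbf{Output:} $\PP(z_b)$.
\end{algorithm}

Fix $\eta>0$ and $\theta\in(0,1]$. Stage $s$ consists of the $b_s=n_s-n_{s-1}$ times
$n_{s-1}<k\le n_s$, where
\begin{equation}\label{stage}
n_0=0,\qquad n_1=1,\qquad
b_{s+1}=\big\lceil\min\{\theta n_s,\ (n_s/\gamma_{n_s})^{2/3}\}\big\rceil\quad(s\ge1).
\end{equation}

\begin{algorithm}[H]
\caption{Distributed gradient averaging with private constraints}\label{alg:main}
\textbf{Initialization:} Agent $j$ fixes $x_j^0=x_j^1=y_j^0\in\X_j$ and $G_{j,0}=0$.\\
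\textbf{General step:} In stage $s=1,2,\dots$ the following two steps run concurrently.
\begin{itemize}
\item[1.] \textbf{Primal step:} Run Algorithm \ref{alg:proj} with input
$(y^{s-1},b_s,\gamma_{n_s})$ and the matrices of this stage. Call its output $x^{s+1}$.
\item[2.] \textbf{Dual step:} At each time $k$ of the stage, set
\[
G_{j,k}=G_{j,k-1}+\frac{n_s\nabla F_j(x_j^s;\xi_{j,k})-n_{s-1}\nabla F_j(x_j^{s-1};\xi_{j,k})}{b_s}.
\]
At the end of the stage, set $y_j^s=x_j^s-\eta G_{j,n_s}/n_s$.
\end{itemize}
\textbf{Estimate at time $n$:} $x_{j,n}=x_j^s$ for $n_{s-1}\le n<n_s$.
\end{algorithm}

Each agent stores a fixed number of vectors, evaluates gradients only in its own set, and uses at
most $2n$ projections up to time $n$. Let $\xi_k=(\xi_{1,k},\dots,\xi_{m,k})$ and
$\mathcal F_k=\sigma(\xi_t,A_t:t\le k)$. Both $x^s$ and $y^{s-1}$ are
$\mathcal F_{n_{s-1}}$-measurable.

\section{Convergence rate and almost sure convergence}
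\subsection{Distance to the centralized estimator}

\begin{ass}[\textbf{constraint sets}]\label{a:set}
Every $\X_j$ lies in the ball $\{\|x\|\le R\}$, and
$\dist(x,\X)\le\kappa\sum_j\dist(x,\X_j)$ for all $x\in\R^d$.
\end{ass}
The second condition is linear regularity \cite{BB}. For compact sets it holds if the sets coincide,
if they are polytopes, or if $\X$ has an interior point.

\begin{ass}[\textbf{objective function}]\label{a:obj}
(i) $F_j(\cdot;\xi_j)$ and $f_j$ are differentiable on $\X_j$. For $x,x'\in\X_j$ we have
$\E\nabla F_j(x;\xi_j)=\nabla f_j(x)$ and
\[
\|\nabla F_j(x;\xi_j)\|_{L^2}\le M,\qquad
\|\nabla F_j(x;\xi_j)-\nabla F_j(x';\xi_j)\|_{L^2}\le L\|x-x'\|.
\]
(ii) $f$ is convex on $\X$. There are $\mu>0$ and $r\in(0,\infty]$ such that, whenever $\|v\|\le r$,
the function $f_v=f+\langle v,\cdot\rangle$ has a minimizer $S(v)$ on $\X$ with
\begin{equation}\label{growth}
f_v(x)\ge f_v(S(v))+\tfrac\mu2\|x-S(v)\|^2\qquad(x\in\X).
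\end{equation}
\end{ass}
Part (ii) holds with $r=\infty$ if $f$ is $\mu$-strongly convex. For convex programs on compact sets
it also follows from the classical conditions in Assumption \ref{a:nlp}; see \cite[Chapter 5]{BS}.
Put $x^*=S(0)$, and set $S(v)=S(rv/\|v\|)$ for $\|v\|>r$. Adding two instances of \eqref{growth}
shows that $S$ is $\mu^{-1}$-Lipschitz on the ball of radius $r$, and hence on $\R^d$.

\begin{ass}[\textbf{weight matrices}]\label{a:net}
The $A_k$ are independent and doubly stochastic, and the spectral norm of $\E[A_k^TJ_\perp A_k]$ is
at most $1-\gamma_k$. The sequence $\gamma_k\in(0,1]$ is nonincreasing and $k\gamma_k$ is
nondecreasing.
\end{ass}

\begin{ass}[\textbf{sample}]\label{a:sam}
The vectors $\xi_k$ are i.i.d., $\xi_{j,k}$ has the law of $\xi_j$ in \eqref{prob}, and $(\xi_k)$ is
independent of $(A_k)$.
\end{ass}

\begin{ass}[\textbf{step-size and stages}]\label{a:par}
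$\eta\le1/L$, and either $\sqrt k\gamma_k\to\infty$ or $(1+\theta)^4<1+\eta\mu$.
\end{ass}
The matrices need not be symmetric. When $\sqrt k\gamma_k\to\infty$, no knowledge of $\mu$ is needed.

Define the gradient noise and its averages at the solution by
\[
e_{j,k}(x)=\nabla F_j(x;\xi_{j,k})-\nabla f_j(x),\qquad
v_{j,n}=\frac1n\sum_{k=1}^ne_{j,k}(x^*),\qquad v_n=\frac1m\sum_{j=1}^mv_{j,n},
\]
and let $\Sigma=\Cov(v_1)$. Since $\operatorname{tr}\Sigma\le M^2$, for $n\le n'$ we have
\begin{equation}\label{vn}
\|v_n\|_{L^2}\le\frac M{\sqrt n},\qquad
\|v_{n'}-v_n\|_{L^2}^2=\Big(\frac1n-\frac1{n'}\Big)\operatorname{tr}\Sigma\le\frac{M^2(n'-n)}{n^2}.
\end{equation}
We call $S(v_n)$ the \emph{first-order centralized estimator}. It minimizes over $\X$ the pooled
empirical objective with its noise linearized at $x^*$, and it is the usual intermediate object in
the asymptotic theory of SAA \cite{Sha,KR,DR}. The next lemma makes the link quantitative.

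\begin{lem}\label{l:saa}
Suppose Assumptions \ref{a:obj} and \ref{a:sam} hold with $r=\infty$, and that
$\frac1m\sum_jF_j(\cdot;\xi_{j,1})$ is almost surely $\mu$-strongly convex with $L$-Lipschitz
gradient on $\X$. Let $\hat x_n$ minimize $\hat f_n=\frac1{mn}\sum_j\sum_{k\le n}F_j(\cdot;\xi_{j,k})$
over $\X$. Then $\|\hat x_n-S(v_n)\|_{L^2}\le5LM/(\mu^2n)$.
\end{lem}

The next two lemmas control the projection routine and the stage recursion.

\begin{lem}\label{l:proj}
Suppose Assumptions \ref{a:set} and \ref{a:net} hold. Run Algorithm \ref{alg:proj} with a
deterministic input $y$ at times for which $\gamma_k\ge\gamma$. Then $\bar z_b=\bar y$ and
\[
\|\PP(z_b)-\one\otimes P_\X(\bar y)\|_{L^2}\le\frac{C(1+\|y\|)}{\gamma b}.
\]
\end{lem}

Call a positive sequence $(\omega_s)_{s\ge1}$ \emph{admissible} if $\omega_s$ is nonincreasing and
$n_s\omega_s$ is nondecreasing. Examples are $n_s^{-\delta}$ for $0\le\delta\le1$, the sequence
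$\Delta_{n_s}$, and their sums. Put $q=(1+\eta\mu)^{-1/2}$.

\begin{lem}\label{l:stage}
Suppose Assumptions \ref{a:net} and \ref{a:par} hold.
\begin{itemize}
\item[\rm(i)] For $s\ge1$ we have $n_{s+1}\le2n_s$, $n_s/b_s\le Cn_s^{1/3}$ and
$\dfrac{\sqrt{b_{s+1}}}{n_s}+\dfrac1{\gamma_{n_{s+1}}b_{s+1}}\le C\Delta_{n_s}$.
\item[\rm(ii)] Let $\omega$ be admissible. Then $\omega_s\le2\omega_{s+1}$. If $0\le a_s\le2R$ and
$a_{s+2}\le qa_s+B\omega_s$ for all $s\ge2$, then $a_s\le C(B+1/\omega_1)\omega_s$ for all $s\ge2$.
\end{itemize}
\end{lem}
Lemmas \ref{l:saa}--\ref{l:stage} are proved in Appendices \ref{p:saa}--\ref{p:stage}.

\begin{thm}\label{t:up}
Suppose Assumptions \ref{a:set}--\ref{a:par} hold. Then Algorithm \ref{alg:main} satisfies
\[
\E\|x_{j,n}-S(v_n)\|\le C\Delta_n\qquad(n\ge1,\ 1\le j\le m),
\]
where $C$ does not depend on $d$. Under the additional hypotheses of Lemma \ref{l:saa}, also
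$\E\|x_{j,n}-\hat x_n\|\le C\Delta_n$.
\end{thm}

\begin{proof}
\emph{Step 1: a perturbed projected gradient recursion.} For $x\in\X$ let
$\Pi_v(x)=P_\X(x-\eta\nabla f_v(x))$. The gradient of $f$ is $L$-Lipschitz on $\X$ and $\eta\le1/L$,
so the projected gradient inequality \cite[Lemma 2.3]{BT} gives
\[
2\eta\big(f_v(\Pi_v(x))-f_v(x')\big)\le\|x-x'\|^2-\|\Pi_v(x)-x'\|^2\qquad(x'\in\X).
\]
For $\|v\|\le r$, take $x'=S(v)$ and use \eqref{growth} to get $\|\Pi_v(x)-S(v)\|\le q\|x-S(v)\|$.
The map $v\mapsto\Pi_v(x)$ is $\eta$-Lipschitz and $(\|v\|-r)_+\le\|v\|^2/r$. Hence, for every $v$,
\begin{equation}\label{contr}
\|\Pi_v(x)-x^*\|\le q\|x-x^*\|+\eta\|v\|,\qquad
\|\Pi_v(x)-S(v)\|\le q\|x-S(v)\|+\eta\|v\|^2/r.
\end{equation}
Define $\varepsilon_j^s=G_{j,n_s}/n_s-\nabla f_j(x_j^s)-v_{j,n_s}$ for $s\ge1$. For $s\ge2$ define
\[
\tilde x^s=P_\X(\bar y^{s-2}),\qquad
\zeta_s=\sum_j\big(2\|x_j^s-\tilde x^s\|+\eta\|\varepsilon_j^s\|\big).
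\]
Both $x_j^s$ and $\tilde x^s$ lie in $\X_j$, where $\nabla f_j$ is $L$-Lipschitz. Therefore
\begin{equation}\label{pert}
\|\bar y^s-(\tilde x^s-\eta\nabla f(\tilde x^s)-\eta v_{n_s})\|\le\zeta_s,\qquad
\|\tilde x^{s+2}-\Pi_{v_{n_s}}(\tilde x^s)\|\le\zeta_s,
\end{equation}
and by \eqref{contr},
\begin{equation}\label{rec}
\|\tilde x^{s+2}-x^*\|\le q\|\tilde x^s-x^*\|+\eta\|v_{n_s}\|+\zeta_s.
\end{equation}

\emph{Step 2: the gradient error.} Put $\tilde e_{j,k}(x)=e_{j,k}(x)-e_{j,k}(x^*)$, so that
$\|\tilde e_{j,k}(x)\|_{L^2}\le L\|x-x^*\|$. The mean gradients in the dual step telescope, and
$n_l-n_{l-1}=b_l$. Thus
\[
n_s\varepsilon_j^s=\sum_{l=1}^s\ \sum_{n_{l-1}<k\le n_l}
\frac{n_l\tilde e_{j,k}(x_j^l)-n_{l-1}\tilde e_{j,k}(x_j^{l-1})}{b_l}.
\]
The summands are martingale differences. With $a_s=\max_j\|x_j^s-x^*\|_{L^2}$, Lemma
\ref{l:stage}(i) gives
\begin{equation}\label{mart}
n_s^2\|\varepsilon_j^s\|_{L^2}^2\le C\sum_{l=1}^sb_ln_l^{2/3}(a_l+a_{l-1})^2.
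\end{equation}
For $0\le\delta\le1/2$, let $\mathrm H(\delta)$ be the statement that
$a_s\le C(n_s^{-\delta}+\Delta_{n_s})$ for all $s\ge1$. Since $a_0=a_1$, admissibility shows that it
implies $a_l+a_{l-1}\le C(n_l^{-\delta}+n_s\Delta_{n_s}/n_l)$ for $l\le s$. Every time $k$ in stage
$l$ satisfies $n_l/2\le k\le n_l$, so the right side of \eqref{mart} is then at most
\[
C\sum_{k\le n_s}k^{2/3-2\delta}+Cn_s^2\Delta_{n_s}^2\sum_{k\ge1}k^{-4/3}.
\]
Consequently $\mathrm H(\delta)$ implies
$\|\varepsilon_j^s\|_{L^2}\le C(n_s^{-\delta-1/6}+\Delta_{n_s})$.

\emph{Step 3: improving the exponent.} The statement $\mathrm H(0)$ holds because the sets are
bounded. By Step 2, $\|y^s\|_{L^2}\le C$. Apply Lemma \ref{l:proj} to stage $s+1$, conditionally on
$\mathcal F_{n_s}$. With Lemma \ref{l:stage} this gives
$\|x_j^{s+2}-\tilde x^{s+2}\|_{L^2}\le C\Delta_{n_{s+2}}$ for $s\ge1$, and the case $s=0$ follows
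from boundedness. Hence
\begin{equation}\label{imp}
\mathrm H(\delta)\ \Longrightarrow\ \|\zeta_s\|_{L^2}\le C(n_s^{-\delta-1/6}+\Delta_{n_s}).
\end{equation}
If $\delta\le1/3$, insert this and \eqref{vn} in \eqref{rec}, and apply Lemma \ref{l:stage}(ii) to
$\|\tilde x^s-x^*\|_{L^2}$. This proves $\mathrm H(\delta+1/6)$. Three applications give
$\mathrm H(1/2)$. Since $n^{-2/3}\le\Delta_n$, one more use of \eqref{imp} gives
\begin{equation}\label{zeta}
\|\zeta_s\|_{L^2}\le C\Delta_{n_s}.
\end{equation}

\emph{Step 4: following the moving target.} Let $a_s'=\E\|\tilde x^s-S(v_{n_s})\|$. By
\eqref{contr}, \eqref{pert} and the Lipschitz property of $S$,
\[
a'_{s+2}\le qa'_s+\E\zeta_s+\frac\eta r\E\|v_{n_s}\|^2+\frac1\mu\E\|v_{n_{s+2}}-v_{n_s}\|.
\]
By \eqref{zeta}, \eqref{vn} and Lemma \ref{l:stage}(i), each of the last three terms is at most
$C\Delta_{n_s}$. Lemma \ref{l:stage}(ii) gives $a'_s\le C\Delta_{n_s}$. Finally, if
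$1\le n_{s-1}\le n<n_s$, then
\[
\E\|x_{j,n}-S(v_n)\|\le\E\zeta_s+a_s'+\frac{M\sqrt{b_s}}{\mu\,n_{s-1}}
\le C\Delta_{n_s}\le C\Delta_n.
\]
The assertion about $\hat x_n$ follows from Lemma \ref{l:saa}, because $1/n\le\Delta_n$.
\end{proof}

\subsection{Almost sure convergence rate}

\begin{thm}\label{t:as}
Suppose Assumptions \ref{a:set}--\ref{a:par} hold and $\sqrt k\gamma_k\to\infty$. Then for every
$\delta\in(0,1/2)$ and every $j$, $\|x_{j,n}-x^*\|=o(n^{-\delta})$ almost surely. Moreover,
$\bar y^s\to x^*-\eta\nabla f(x^*)$ almost surely.
\end{thm}
\begin{proof}
For large $s$, the first term of \eqref{Delta} is the larger one at $n=n_s$, and the minimum in
\eqref{stage} is its second term. Hence $\Delta_{n_s}^2\le4b_{s+1}/n_s^2$ for large $s$. Since
$\sum_sb_{s+1}n_s^{2\delta-2}\le4\sum_kk^{2\delta-2}<\infty$, the bound \eqref{zeta} gives
$\E\sum_sn_s^{2\delta}\zeta_s^2<\infty$. Thus $\zeta_s=o(n_s^{-\delta})$ almost surely. The law of
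the iterated logarithm gives $v_n=o(n^{-\delta})$ almost surely. Applying Lemma \ref{l:stage}(ii) to
\eqref{rec} on each sample path yields $\|\tilde x^s-x^*\|=O(n_s^{-\delta})$. The first claim follows
because $\|x_j^s-\tilde x^s\|\le\zeta_s$ and $\delta<1/2$ is arbitrary. The second follows from
\eqref{pert}.
\end{proof}

\section{Asymptotic normality and asymptotic efficiency}
The general limit law needs no smoothness of the sets. For normality and identification we use the
conditions of the centralized theory \cite{DR,DDJ}.

\begin{ass}[\textbf{nondegenerate smooth program}]\label{a:nlp}
$\X_j=\{x:\varphi_i(x)\le0,\ i\in I_j\}$, where the $I_j$ are finite and disjoint and the $\varphi_i$
are convex and $C^2$ on $\R^d$. The function $f$ is $C^2$ near $x^*$. With
$I^*=\{i:\varphi_i(x^*)=0\}$:
(i) the vectors $\nabla\varphi_i(x^*)$, $i\in I^*$, are linearly independent;
(ii) $\nabla f(x^*)+\sum_{i\in I^*}\lambda_i^*\nabla\varphi_i(x^*)=0$ with all $\lambda_i^*>0$;
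(iii) the matrix
\[
H=P_{\mathcal Y}\Big(\nabla^2f(x^*)+\sum_{i\in I^*}\lambda_i^*\nabla^2\varphi_i(x^*)\Big)P_{\mathcal Y}
\]
is positive definite on the subspace $\mathcal Y=\{\nabla\varphi_i(x^*):i\in I^*\}^\perp$.
\end{ass}

\begin{thm}\label{t:clt}
Suppose Assumptions \ref{a:set}--\ref{a:par} hold and $\sqrt k\gamma_k\to\infty$. Let $1\le j\le m$.
\begin{itemize}
\item[\rm(i)] If the directional derivative $S'(0;w)$ exists for every $w$, then
$\sqrt n(x_{j,n}-x^*)\xrightarrow{d}S'(0;Z)$, where $Z\sim N(0,\Sigma)$.
\item[\rm(ii)] If Assumption \ref{a:nlp} holds, then
\[
\sqrt n(x_{j,n}-x^*)\xrightarrow{d}N(0,H^\dag\Sigma H^\dag).
\]
Moreover, almost surely, $\{i\in I_j:\varphi_i(x_{j,n})=0\}=I_j\cap I^*$ for all large $n$.
\end{itemize}
\end{thm}
\begin{proof}
We have $\sqrt n\Delta_n=(\sqrt n\gamma_n)^{-1/3}+(\sqrt n\gamma_n)^{-1}\to0$. By Theorem
\ref{t:up}, we may replace $x_{j,n}$ by $S(v_n)$ in the limit laws. The maps
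$w\mapsto\sqrt n(S(w/\sqrt n)-x^*)$ are $\mu^{-1}$-Lipschitz, so their pointwise convergence is
uniform on compact sets. Since $\sqrt nv_n\xrightarrow{d}Z$, part (i) follows. Under Assumption
\ref{a:nlp}, $S(v)=x^*-H^\dag v+o(\|v\|)$; see \cite[(1.6) and Example 2.2]{DDJ}. This gives the
normal limit.

For identification, Lemma \ref{l:proj} shows that $x_j^{s+2}=P_{\X_j}(z_j)$ for vectors $z_j$ with
average $\bar y^s$. Linear independence and convexity imply Slater's condition. Hence the normal
vector $z_j-x_j^{s+2}$ equals $m\eta\sum_{i\in I_j}\lambda_i^s\nabla\varphi_i(x_j^{s+2})$, where
$\lambda_i^s\ge0$ and $\lambda_i^s\varphi_i(x_j^{s+2})=0$. By Theorem \ref{t:as}, almost surely,
$\varphi_i(x_j^{s+2})<0$ for all $i\in I_j\setminus I^*$ and all large $s$. Summing over the agents,
\[
\sum_j\sum_{i\in I_j\cap I^*}\lambda_i^s\nabla\varphi_i(x_j^{s+2})
=\frac{\bar y^s-\bar x^{s+2}}\eta\longrightarrow-\nabla f(x^*).
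\]
The gradients on the left converge to linearly independent vectors, so
$\lambda_i^s\to\lambda_i^*>0$ for $i\in I^*$. Complementarity completes the proof.
\end{proof}

The matrix $H^\dag\Sigma H^\dag$ is the local asymptotic minimax covariance for an estimator that
sees all of $\xi_1,\dots,\xi_n$ and knows $\X$, under the regularity conditions of \cite{DR,DDJ}.
In this sense each agent is asymptotically efficient. The same sequence $x_{j,n}$ is efficient and
identifies the constraints, with no averaging of the estimates over time or over agents.

\section{Lower bounds and the connectivity threshold}
Let $m\ge2$. Consider the network in which, independently over time, $A_k=\one\one^T/m$ with
probability $\gamma_k$ and $A_k=I$ otherwise. Here $\E[A_k^TJ_\perp A_k]=(1-\gamma_k)J_\perp$.

A \emph{projection protocol with budget $Q$} on this network obeys the following rules. Agent $j$
receives $\xi_{j,k}$ at time $k$. It accesses its set only by evaluating $P_{\X_j}$ at adaptively
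chosen points, at most $Q$ times up to time $n$. At each time with $A_k\ne I$, all agents broadcast
once, simultaneously. There is no restriction on message size, memory, local computation or shared
randomness, and the queries need not lie in the span of earlier answers.

The hard instances are problems of mean estimation:
\begin{equation}\label{mean}
F_j(x;\xi)=\tfrac12\|x-\xi\|^2,\qquad
S(v_n)=\hat x_n=P_\X\Big(\frac1{mn}\sum_j\sum_{k\le n}\xi_{j,k}\Big).
\end{equation}
Let $\mathcal P_d$ be the class of these problems in $\R^d$ that satisfy Assumptions \ref{a:set},
\ref{a:obj} and \ref{a:sam} with $R=2$, $\kappa=9$, $M=4$, $L=\mu=1$ and $r=\infty$. On this class,
Algorithm \ref{alg:main} is a projection protocol with budget $2n$.

\subsection{A hard pair of constraint sets}
Fix integers $D\ge1$ and $T\ge2$, a scale $\sigma>0$, and orthogonal $D\times D$ matrices
$W_1,\dots,W_T$. Put $K=\sqrt{T+1}$. On $\R^D\times\R^D$ define
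\[
\Theta(a,a')=\frac{\|a\|^2+\|a'\|^2}4+\frac{\sigma^2}8\sum_{l=1}^D
\Big(1-\cos\frac{a_l+a_l'}\sigma\Big),\qquad g=\Theta^*-\tfrac12\|\cdot\|^2,
\]
where $\Theta^*$ is the convex conjugate. We have $\frac14I\preceq\nabla^2\Theta\preceq\frac34I$,
and $\Theta$ has minimum $\Theta(0)=0$. Hence $g$ is finite, convex and differentiable, and $g(0)=0$.

Write points as $x=(u,w,t,\tau)$, with $u\in\R^D$, $w=(w_0,\dots,w_T)\in(\R^D)^{T+1}$ and
$t,\tau\in\R$. If $d>(T+2)D+2$, the remaining coordinates enter only the ball constraint and are zero
in every point that we specify. Set
\begin{equation}\label{sets}
\begin{aligned}
\X_1&=\big\{\|x\|\le2:\ w_i=W_iw_{i-1}\text{ for odd }i,\quad\tau\ge g(u,Kw_0)\big\},\\
\X_2&=\Big\{\|x\|\le2:\ t\ge\Big(\sum_{i\ge2\text{ even}}\|w_i-W_iw_{i-1}\|^2\Big)^{1/2}\Big\},
\end{aligned}
\end{equation}
and $\X_j=\{\|x\|\le2\}$ for $j>2$. For $a\in\R^D$ define
\[
y(a)=\frac\sigma8\big(\sin(a_l/\sigma)\big)_{l\le D},\qquad
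w^\circ(a)=\frac1K\big(y(a),\,W_1y(a),\,\dots,\,W_T\cdots W_1y(a)\big).
\]
Note that $\|w^\circ(a)\|=\|y(a)\|\le\Lambda:=\sigma\sqrt D/8$.

\begin{lem}\label{l:geo}
The sets \eqref{sets} have the following properties.
\begin{itemize}
\item[\rm(i)] Assumption \ref{a:set} holds with $R=2$ and $\kappa=9$.
\item[\rm(ii)] A projection onto $\X_1$ can be computed from one product with $W_i$ and one with
$W_i^T$ for each odd $i$, with no other knowledge of the matrices. The same holds for $\X_2$ with
even $i$.
\item[\rm(iii)] If $(T+1)\Lambda\le1$, then for every $a$ the $w$-part of $P_\X(a,0,-1,-1)$ is within
$3\|a\|^2$ of $w^\circ(a)$.
\end{itemize}
\end{lem}

The periodic map $y$ is the key to the construction. Its amplitude does not grow with the large
contribution of old samples to $a$, so a long chain is compatible with a fixed $\kappa$. Yet a change
of order $\sigma$ in each coordinate, caused by recent samples, sends $y(a)$ in a new direction.
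That direction must then pass through $W_1,W_2,\dots$, which belong to the two agents in turn.

We isolate the last task as a game. The $W_i$ are independent and Haar distributed. All other
randomness is collected in a random element $U$, independent of the $W_i$, and $\mathcal O$ is a
sub-$\sigma$-algebra of the one generated by $U$. A query to $W_i$ returns $W_ip$ or $W_i^Tp$ for a
chosen vector $p$. Player 1 queries odd indices, player 2 queries even indices, and each matrix
receives at most $Q'$ queries. There are phases $0,1,\dots,N+1$, and the players pool their answers
at the end of each phase. In phase $0$ they communicate freely but see $U$ only through $\mathcal O$.
In a later phase, a player's queries depend only on $U$, the answers pooled so far, and that player's
own answers.

\begin{lem}\label{l:chase}
Let $y\in\R^D$ be a function of $U$ with $\|y\|\le\Lambda$, and put $y_0=y-\E[y|\mathcal O]$. Suppose
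\[
\E\|y_0\|^2\ge\Lambda^2/6,\qquad \E[y_0y_0^T|\mathcal O]\preceq(\Lambda^2/D)I,\qquad
D\ge Q'(1+144T^2).
\]
Then for $N+2\le i\le T$, every function $\hat y$ of $U$ and the answers satisfies
$\E\|\hat y-W_i\cdots W_1y\|\ge\Lambda/24$.
\end{lem}
Lemmas \ref{l:geo} and \ref{l:chase} are proved in Appendices \ref{p:geo} and \ref{p:chase}.

\subsection{Optimality of the rate}

\begin{thm}\label{t:low}
Let $m\ge2$ and let $(\gamma_k)$ be as in Assumption \ref{a:net}. There are positive constants
$c,C_0,n_*$, depending only on $m$, with the following property. Let $n\ge n_*$, $Q\ge1$ and
$d\ge C_0Qn^3$. Let $x_{j,n}$ be the output of any agent at time $n$ under any projection protocol in
$\R^d$ with budget $Q$.
\begin{itemize}
\item[\rm(i)] Some problem in $\mathcal P_d$ with Gaussian samples has
\[
\E\|x_{j,n}-\hat x_n\|\ge c\min\big\{(\gamma_nn^2)^{-1/3},\ n^{-1/2}\big\}.
\]
\item[\rm(ii)] Some problem in $\mathcal P_d$ without noise, so that $\hat x_n=x^*$, has
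\[
\E\|x_{j,n}-x^*\|\ge\frac c{1+\gamma_1+\dots+\gamma_n}.
\]
\end{itemize}
\end{thm}

\begin{proof}
We draw the problem at random. A bound on the average error then holds for some fixed problem.

\emph{Step 1: reduction to the game.} Let $b\le n$ and $\Lambda>0$ be specified below. Put
\[
\Gamma=\sum_{n-b<k\le n}\gamma_k,\qquad T_0=\lceil2\Gamma\rceil+2,\qquad T=2T_0,\qquad
D=2Q(1+144T^2),\qquad\sigma=8\Lambda/\sqrt D.
\]
Then $T+1\le4\Gamma+7\le4n+7$, so $(T+2)D+2\le C_0Qn^3$ for an absolute constant $C_0$. Use the sets
\eqref{sets} with independent Haar matrices. In both parts the pooled sample mean will have the form
$(a,0,-1,-1)$, with $a$ independent of these matrices.

Let $N$ be the number of broadcasts at times in $(n-b,n]$. Since $\E N=\Gamma$, Markov's inequality
gives $N\le T_0-2$ with probability at least $1/2$. Condition on any realization of $(A_k)$ with this
property. Let $U$ consist of the samples and the random seed of the protocol, and let $\mathcal O$ be
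generated by the seed and the samples up to time $n-b$. By Lemma \ref{l:geo}(ii), the protocol can be
simulated in the game with $Q'=2Q$. Phase $0$ covers everything before the samples of time $n-b+1$
arrive, and the $N$ broadcasts separate phases $1,\dots,N+1$. Agents $j>2$ make no matrix queries,
so their states are functions of $U$ and the pooled answers.

Suppose that $y=y(a)$ satisfies the hypotheses of Lemma \ref{l:chase} and that $(T+1)\Lambda\le1$.
Let $\hat w$ be the $w$-part of $x_{j,n}$. By the Cauchy--Schwarz inequality,
\[
\|\hat w-w^\circ(a)\|\ge\frac1{T+1}\sum_{i=T_0}^T\|K\hat w_i-W_i\cdots W_1y\|.
\]
The sum has more than $(T+1)/2$ terms, so Lemma \ref{l:chase} bounds the conditional expectation of
the right side below by $\Lambda/48$. Removing the conditioning and using Lemma \ref{l:geo}(iii),
\begin{equation}\label{master}
\E\|x_{j,n}-\hat x_n\|\ge\Lambda/96-3\E\|a\|^2.
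\end{equation}

\emph{Step 2: proof of (i).} Let $\xi_{j,k}=(Z_{j,k},0,-1,-1)$ with independent
$Z_{j,k}\sim N(0,I_D/D)$. For $\|x\|\le2$ we have $\E\|x-\xi_{j,k}\|^2\le(2+\sqrt2)^2+1<16$, so the
problem lies in $\mathcal P_d$. Here $a=\frac1{mn}\sum_{j,k}Z_{j,k}$ and $\E\|a\|^2=1/(mn)$. Choose
\[
b=\big\lfloor\min\{n/2,\ (n/\gamma_n)^{2/3}\}\big\rfloor,\qquad\Lambda=\frac{\sqrt{b/m}}{8n}.
\]
Then $\sigma^2=b/(mn^2D)$. Given $\mathcal O$, the variables $a_l/\sigma$ are therefore independent
and normal with variance $1$. For a standard normal $Z$ and any $\phi\in\R$,
\[
1\ge\operatorname{Var}\sin(\phi+Z)=\tfrac12(1-e^{-1})(1+e^{-1}\cos2\phi)
\ge\tfrac12(1-e^{-1})^2>\tfrac16.
\]
So $y(a)$ satisfies the hypotheses of Lemma \ref{l:chase}. Since $k\gamma_k$ is nondecreasing and
$b\le n/2$, we have $\Gamma\le2b\gamma_n$. For $n\ge3$ it follows that
\[
(T+1)\Lambda\le(8b\gamma_n+7)\frac{\sqrt{b/2}}{8n}\le\frac1{\sqrt2}+\frac7{16\sqrt n}\le1.
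\]
Thus \eqref{master} applies. For $n\ge8$ we have $b\ge\lfloor n^{2/3}\rfloor$, so
$3/(mn)\le\Lambda/192$ once $n$ exceeds a constant depending only on $m$. Finally, $\Lambda$ is at
least a constant multiple of the minimum in (i).

\emph{Step 3: proof of (ii).} Take $b=n$ and $\Lambda=10^{-5}/(T+1)$. Draw $a$ once, uniformly from
$\{\pm\pi\sigma/2\}^D$, and let every sample equal $(a,0,-1,-1)$. Since $\|a\|=4\pi\Lambda\le1$, each
value of $a$ gives a noiseless problem in $\mathcal P_d$. The coordinates of $y(a)$ are independent
random signs times $\Lambda/\sqrt D$, independent of $\mathcal O$. Hence \eqref{master} applies and
gives the lower bound $\Lambda/96-48\pi^2\Lambda^2\ge\Lambda/200$. As $T+1\le4\Gamma+7$, this proves
(ii).
\end{proof}

Fix any budgets $Q_n\ge2n$, however fast they grow. Define the dimension-free minimax distance
\[
\mathcal E_n=\sup_d\ \inf_{\text{protocols with budget }Q_n}\ \sup_{\mathcal P_d}\
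\max_j\E\|x_{j,n}-\hat x_n\|.
\]

\begin{cor}\label{c:sharp}
Let $m\ge2$ and let $(\gamma_k)$ be as in Assumption \ref{a:net}. Then $\sqrt n\,\mathcal E_n\to0$ if
and only if $\sqrt n\gamma_n\to\infty$, and in that case $\mathcal E_n\asymp(\gamma_nn^2)^{-1/3}$.
If $\gamma_n\asymp n^{-\alpha}$, then
\[
\mathcal E_n\asymp\begin{cases}n^{-(2-\alpha)/3},&0\le\alpha\le1/2,\\
n^{-(1-\alpha)},&1/2\le\alpha<1.\end{cases}
\]
\end{cor}
\begin{proof}
Theorem \ref{t:up} with $\eta=1$ and $\theta=1/6$ gives $\mathcal E_n\le C\Delta_n$. Theorem
\ref{t:low}(i) gives $\sqrt n\,\mathcal E_n\ge c\min\{(\sqrt n\gamma_n)^{-1/3},1\}$. These two bounds
prove every claim except the lower bound for $1/2<\alpha<1$. That case follows from Theorem
\ref{t:low}(ii), because $\sum_{k\le n}\gamma_k\asymp n^{1-\alpha}$.
\end{proof}

The loss is caused by the privacy of the sets. Take the Gaussian problems of Step 2 and suppose that
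every agent could project onto $\X$. The agents could mix their running sums,
$z_k=A_k(z_{k-1}+\xi_k)$ with $z_0=0$, and output $P_\X(z_{j,n}/n)$. Since $J_\perp\xi_k$ is centered,
\[
\E\|J_\perp z_k\|^2\le(1-\gamma_k)\big(\E\|J_\perp z_{k-1}\|^2+m\big),\qquad\text{so}\qquad
\E\|J_\perp z_n\|^2\le m/\gamma_n.
\]
The expected distance to $\hat x_n$ would be at most $\sqrt{m/\gamma_n}/n$. On these problems a
shared constraint gives order $n^{-1}$ for a constant gap, and first-order equivalence as soon as
$n\gamma_n\to\infty$, the connectivity condition in \cite[Assumption 2]{ZCL}. Private constraints
change these to $n^{-2/3}$ and $\sqrt n\gamma_n\to\infty$.

We note two limits of Theorem \ref{t:low}. The dimension grows with $n$ and $Q$, so the theorem does
not exclude faster rates with constants that depend on $d$. Also, part (i) bounds the distance to
the centralized estimator, and only part (ii) bounds the error in estimating $x^*$.

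\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{l:saa}}\label{p:saa}
\begin{proof}
Put $x^\circ=S(v_n)$ and $\tilde e_k(x)=\frac1m\sum_j(e_{j,k}(x)-e_{j,k}(x^*))$. The map $\tilde e_k$
is $2L$-Lipschitz on $\X$, vanishes at $x^*$, and has mean zero at each fixed point. Strong convexity
of $\hat f_n$ and the optimality conditions for $\hat x_n$ and $x^\circ$ give
\[
\mu\|\hat x_n-x^\circ\|\le\|\nabla\hat f_n(x^\circ)-\nabla f(x^\circ)-v_n\|
=\Big\|\frac1n\sum_k\tilde e_k(x^\circ)\Big\|.
\]
Define $x^{(k)}$ like $x^\circ$, but with the $k$th summand of $v_n$ replaced by zero. Define
$x^{(kl)}$ by removing the $k$th and $l$th summands. With $\delta=M/(\mu n)$, the Lipschitz property
of $S$ gives
\[
\|x^\circ-x^{(k)}\|_{L^2}\le\delta,\qquad\|x^{(k)}-x^{(kl)}\|_{L^2}\le\delta,\qquad
\|x^{(k)}-x^*\|_{L^2}\le\sqrt n\,\delta.
\]
For $k\ne l$,
\[
\E\langle\tilde e_k(x^{(k)}),\tilde e_l(x^{(l)})\rangle
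=\E\langle\tilde e_k(x^{(k)})-\tilde e_k(x^{(kl)}),\ \tilde e_l(x^{(l)})-\tilde e_l(x^{(kl)})\rangle
\le4L^2\delta^2,
\]
because each added term vanishes after integration over $\xi_k$ or over $\xi_l$. Each diagonal term
is at most $4L^2n\delta^2$. Hence $\|\frac1n\sum_k\tilde e_k(x^{(k)})\|_{L^2}\le\sqrt8L\delta$.
Replacing $x^{(k)}$ by $x^\circ$ adds at most $2L\delta$, and $2+\sqrt8<5$.
\end{proof}

\section{Proof of Lemma \ref{l:proj}}\label{p:proj}
\begin{proof}
Let $\Phi(z)=\sum_j\max_{x\in\X_j}\{\langle z_j,x\rangle-\frac12\|x\|^2\}$. This function is convex,
and its gradient $\PP$ is $1$-Lipschitz. Since $\one^T(I-A)=0$, the iterates $u_i,z_i,w_i$ stay in
the affine space $\mathcal Z=\{z:\bar z=\bar y\}$.

We first find a bounded minimizer of $\Phi$ on $\mathcal Z$. Let $\tilde x=P_\X(\bar y)$ and
$\nu=m(\bar y-\tilde x)\in\mathcal N_\X(\tilde x)$. For every $x$,
\[
\langle\nu,x-\tilde x\rangle\le\langle\nu,x-P_\X(x)\rangle\le\kappa\|\nu\|\sum_j\dist(x,\X_j).
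\]
So $\nu$ is a subgradient of the right side at $\tilde x$. By the sum rule, $\nu=\sum_j\nu_j$ with
$\nu_j\in\mathcal N_{\X_j}(\tilde x)$ and $\|\nu_j\|\le\kappa\|\nu\|$. The point
$z^*=(\tilde x+\nu_j)_j$ lies in $\mathcal Z$, and it satisfies $\PP(z^*)=\one\otimes\tilde x$ and
$\|y-z^*\|\le C(1+\|y\|)$. The gradient $\PP(z^*)$ is orthogonal to $\mathcal Z-z^*$. The standard
lower bound for convex functions with $1$-Lipschitz gradient therefore gives
\begin{equation}\label{coco}
\Phi(z)-\Phi(z^*)\ge\tfrac12\|\PP(z)-\one\otimes\tilde x\|^2\qquad(z\in\mathcal Z).
\end{equation}

Write $p^\perp=J_\perp p$, and let $\E_i$ be expectation over the matrix of step $i$, given the past.
A doubly stochastic matrix commutes with $J_\perp$, so $\E_i\|Ap^\perp\|^2\le(1-\gamma)\|p^\perp\|^2$
for every $p$ determined by the past. By smoothness,
\[
\Phi(z_i)\le\Phi(u_i)-\langle p_i,(I-A)p_i\rangle+\tfrac12\|(I-A)p_i\|^2
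=\Phi(u_i)-\tfrac12\big(\|p_i^\perp\|^2-\|Ap_i^\perp\|^2\big).
\]
Thus $\E_i\Phi(z_i)\le\Phi(u_i)-\frac\gamma2\|p_i^\perp\|^2$. Put $t_i=i(i+1)/2$, so that
$t_iu_i=t_{i-1}z_{i-1}+iw_{i-1}$. Convexity gives
\[
t_i\Phi(u_i)-t_{i-1}\Phi(z_{i-1})-i\Phi(z^*)\le i\langle p_i^\perp,w_{i-1}-z^*\rangle.
\]
Let $\hat w_i=w_i-h_i^\perp-z^*$ and $a=\beta i\,p_i^\perp$. The updates imply
$\hat w_i=\hat w_{i-1}-a$ and $h_i^\perp=A(h_{i-1}^\perp+a)$. Hence
\[
2\beta i\langle p_i^\perp,w_{i-1}-z^*\rangle
=\|\hat w_{i-1}\|^2-\|\hat w_i\|^2+\|h_{i-1}^\perp+a\|^2-\|h_{i-1}^\perp\|^2.
\]
Define $V_i=t_i(\Phi(z_i)-\Phi(z^*))+(\|\hat w_i\|^2+\|h_i^\perp\|^2)/(2\beta)$. The preceding
relations give
\begin{align*}
\E_iV_i-V_{i-1}
&\le-\frac{\gamma t_i}2\|p_i^\perp\|^2
+\frac1\beta\Big[\Big(1-\frac\gamma2\Big)\|h_{i-1}^\perp+a\|^2-\|h_{i-1}^\perp\|^2\Big]\\
&\le-\frac{\gamma i^2}4\|p_i^\perp\|^2+\frac2{\beta\gamma}\|a\|^2=0.
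\end{align*}
The second line uses $\|h+a\|^2\le\|h\|^2/(1-\gamma/2)+2\|a\|^2/\gamma$ and $\beta=\gamma^2/8$. So
$\E V_b\le V_0=4\|y-z^*\|^2/\gamma^2$. By \eqref{coco},
$\E\|\PP(z_b)-\one\otimes\tilde x\|^2\le16\|y-z^*\|^2/(\gamma b)^2$.
\end{proof}

\section{Proof of Lemma \ref{l:stage}}\label{p:stage}
\begin{proof}
(i) By \eqref{stage}, $\theta n_s^{2/3}\le b_{s+1}\le n_s$. Together with $b_1=n_1$, this gives the
first two claims. Next, $b_{s+1}\le2(n_s/\gamma_{n_s})^{2/3}$, so
$\sqrt{b_{s+1}}/n_s\le\sqrt2\Delta_{n_s}$. Since $k\gamma_k$ is nondecreasing,
$\gamma_{n_{s+1}}\ge\gamma_{n_s}/2$. Hence
\[
\frac1{\gamma_{n_{s+1}}b_{s+1}}\le\frac2{\gamma_{n_s}}
\max\Big\{\frac1{\theta n_s},\Big(\frac{\gamma_{n_s}}{n_s}\Big)^{2/3}\Big\}\le\frac2\theta\Delta_{n_s}.
\]
(ii) Admissibility gives $\omega_s/\omega_l\le n_l/n_s$ for $l\ge s$, and in particular
$\omega_s\le2\omega_{s+1}$. We always have $\limsup n_{s+1}/n_s\le1+\theta$, and $n_{s+1}/n_s\to1$ if
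$\sqrt k\gamma_k\to\infty$. By Assumption \ref{a:par} there are $q'<1$ and $s_0\ge2$ with
$qn_{s+2}/n_s\le q'$ for $s\ge s_0$. For these $s$,
\[
a_{s+2}/\omega_{s+2}\le q'a_s/\omega_s+4B.
\]
For $s\le s_0+1$ we have $a_s/\omega_s\le2Rn_{s_0+1}/\omega_1$. Induction completes the proof.
\end{proof}

\section{Proof of Lemma \ref{l:geo}}\label{p:geo}
\begin{proof}
(i) The point $o=(0,0,1,0)$ lies in $\X_1$. The ball of radius $1/2$ about $o$ lies in $\X_2$,
because the square root in \eqref{sets} is at most $\sqrt2\|w\|$, and
$\sqrt2\|w\|+|t-1|\le\sqrt3/2$ on that ball. Given $x$, let $x'=P_{\X_1}(x)$ and
$\delta=\dist(x',\X_2)\le\dist(x,\X_1)+\dist(x,\X_2)$. If $\delta=0$, then $x'\in\X$. Otherwise,
\[
x''=\frac{x'+2\delta o}{1+2\delta}
=\frac{P_{\X_2}(x')+2\delta\big(o+(x'-P_{\X_2}(x'))/(2\delta)\big)}{1+2\delta}
\]
lies in both sets, and $\|x''-x'\|\le8\delta$. Since $\X=\X_1\cap\X_2$, this gives $\kappa=9$.

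(ii) Let $\X_1^0$ and $\X_2^0$ be the sets obtained when all $W_i=I$. Let $\Psi_1$ be the orthogonal
map that multiplies $w_i$ by $W_i$ for each odd $i$ and fixes the other coordinates. Define $\Psi_2$
in the same way with even $i\ge2$. Then $\X_j=\Psi_j\X_j^0$, so
$P_{\X_j}(x)=\Psi_jP_{\X_j^0}(\Psi_j^Tx)$.

(iii) If $\|a\|>1$, the distance is at most $2+\Lambda\le3\|a\|^2$. Let $\|a\|\le1$. After the
orthogonal change of variables $w_i\mapsto(W_i\cdots W_1)^Tw_i$, we may assume that all $W_i=I$. Write
$y=y(a)$ and $w^\circ=w^\circ(a)$. Then $p:=\nabla\Theta(a,0)=(u^\circ,y)$ with $u^\circ=a/2+y$, and
$\|p\|\le\|a\|$. By conjugacy, $\nabla g(p)=(a,0)-p=(a-u^\circ,-y)$. Since $\nabla g(0)=0$ and
$g(0)=0$, convexity gives
\[
0\le\tau^\circ:=g(p)\le\langle\nabla g(p),p\rangle\le\|a\|^2/4.
\]
Hence $x^\circ=(u^\circ,w^\circ,0,\tau^\circ)$ lies in $\X$. We claim that it is the projection of
$\xi^\circ=(a,0,-1,\tau^\circ-1)$ onto $\X$. For $x=(u,w,t,\tau)\in\X$,
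\begin{align*}
\langle\xi^\circ-x^\circ,x-x^\circ\rangle
&=\Big[\langle a-u^\circ,u-u^\circ\rangle-\langle y,Kw_0-y\rangle-(\tau-\tau^\circ)\Big]\\
&\quad+\Big[-\frac1K\sum_{i=0}^T\langle y,w_i-w_0\rangle-t\Big].
\end{align*}
By the gradient inequality for $g$, the first bracket is at most $g(u,Kw_0)-\tau\le0$. The odd
differences $w_i-w_{i-1}$ vanish and the even ones have joint norm at most $t$, so
$\|w_i-w_0\|\le Kt$. The second bracket is therefore at most $((T+1)\Lambda-1)t\le0$. This proves the
claim. Since $P_\X$ is nonexpansive, $\|P_\X(a,0,-1,-1)-x^\circ\|\le\tau^\circ\le\|a\|^2/4$.
\end{proof}

\section{Proof of Lemma \ref{l:chase}}\label{p:chase}
\begin{proof}
The \emph{known subspace} $E$ of a queried matrix $W$ is spanned by the arguments $p$ of the queries
$Wp$ and by the answers $W^Tp$. The answers determine $W$ on $E$, and $\dim E\le Q'$. We use the
following standard fact.
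\begin{itemize}
\item[(F)] Let a Haar matrix $W$ be queried by a rule that depends only on earlier answers and on
randomness independent of $W$. Given that randomness and the answers, the restriction of $W$ to
$E^\perp$ is a uniformly distributed isometry onto $(WE)^\perp$.
\end{itemize}
This follows by induction on the queries. Given the past, a new query reveals at most the image or
the preimage of one fixed unit vector under a uniform isometry. By invariance, the isometry remains
uniform between the orthogonal complements of that vector and of the answer.

Append empty phases after phase $N+1$. Let $P_i$ be the orthogonal projector onto the known subspace
of $W_i$ at the end of phase $i-1$. Put $y_i=W_i\cdots W_1y_0$ and $\epsilon_i=\|P_iy_{i-1}\|_{L^2}$.
Note that $\|y_i\|=\|y_0\|\le2\Lambda$ and $\|y_0\|_{L^2}\le\Lambda$.

The projector $P_1$ is determined by $\mathcal O$ and the matrices, and $U$ is independent of the
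matrices. Hence $\epsilon_1^2\le\Lambda^2Q'/D$.

For $i\ge2$, condition on $U$, on all matrices other than $W_{i-1}$, and on all answers up to the end
of phase $i-2$. This fixes $y_{i-2}$ and $P_{i-1}$. It also fixes $P_i$, because the player who
queries $W_i$ receives nothing that depends further on $W_{i-1}$ while making the queries of phase
$i-1$. Write
\[
y_{i-1}=W_{i-1}P_{i-1}y_{i-2}+W_{i-1}(I-P_{i-1})y_{i-2}.
\]
The first term has $L^2$ norm $\epsilon_{i-1}$. Apply (F) to $W_{i-1}$, with $U$ and the other
matrices as the independent randomness. The second term is then conditionally uniform on a sphere of
radius at most $\|y_0\|$ in a subspace of dimension at least $D-Q'$. Since $P_i$ has rank at most $Q'$,
\[
\epsilon_i\le\epsilon_{i-1}+\Lambda\sqrt{Q'/(D-Q')}.
\]
The choice of $D$ now gives $\epsilon_i\le\Lambda/12$ for all $i\le T$.

Let $N+2\le i\le T$ and $Y=W_{i-1}\cdots W_1$. All queries have been made by the end of phase $i-1$.
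Condition on $U$, on all matrices other than $W_i$, and on all answers. By (F), $W_iYy-\hat y$ is then
a fixed vector plus a symmetrically distributed vector of norm $\|(I-P_i)Yy\|$. The inequality
$\|p+p'\|+\|p-p'\|\ge2\|p'\|$ gives
\[
\E\|\hat y-W_iYy\|\ge\E\|(I-P_i)Yy\|.
\]
On the other hand,
\[
\langle y,y_0\rangle=\langle(I-P_i)Yy,y_{i-1}\rangle+\langle Yy,P_iy_{i-1}\rangle
\le2\Lambda\|(I-P_i)Yy\|+\Lambda\|P_iy_{i-1}\|.
\]
The left side has expectation $\E\|y_0\|^2\ge\Lambda^2/6$, and the last term has expectation at most
$\Lambda^2/12$. Therefore $\E\|(I-P_i)Yy\|\ge\Lambda/24$.
\end{proof}

\end{document}
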